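\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\PTR}{PTR}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}

\title{Minimax Estimation of the Kronecker Covariance Model\\ under Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how accurately a Kronecker product covariance matrix and its inverse can be estimated from $T$ independent observations, assuming only a bound $\kappa$ on the kurtosis of one-dimensional projections. If the sub-matrices have dimensions $n_1,\dots,n_v$, the minimax relative error is of order $\min\{1,\sqrt{\kappa d/T}\}$, where $d=\max_j n_j$ for the Frobenius norm, $d=\sum_j n_j$ for the spectral norm, and $d=\sum_j n_j^2$ for the entrywise $\ell_1$ norm. The number, dimensions and condition numbers of the sub-matrices are unrestricted. For bounded $n_j$ and $\kappa$, relative Frobenius consistency thus needs only $T\to\infty$, however large $n=\prod_j n_j$ is. We also sharpen the theorem of Linton and Tang on the quadratic form estimator under its own assumptions: after a degrees-of-freedom correction, the rate improves and the condition $\log^3 n/T\to0$ can be dropped.
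\end{abstract}

\textit{Some key words:} Covariance matrix; Heavy tails; Kronecker product; Minimax rate; Partial trace; Precision matrix

\section{Introduction}

Portfolio weights, risk measures and many test statistics are computed from an estimated covariance matrix or its inverse. When the dimension $n$ is large relative to the sample size $T$, a useful estimate requires some structure. For observations classified in several ways, such as returns sorted by size, value and industry, a natural choice is the Kronecker product model
\begin{equation}\label{model}
\Sigma=\sigma^2\times\Sigma_1\otimes\cdots\otimes\Sigma_v .
\end{equation}
Here $\Sigma_j$ is an $n_j\times n_j$ positive definite matrix with trace $n_j\ge2$, and $n=n_1\times\cdots\times n_v$.

Following \citet{HLT}, \citet{LT} studied (\ref{model}) with $v\to\infty$. They analysed the \textit{quadratic form} estimator, which is built from the partial traces of the sample covariance matrix. Their main result, Theorem 4.1, bounds six losses: the relative errors for $\Sigma$ and for $\Sigma^{-1}$ in the Frobenius, spectral and entrywise $\ell_1$ norms. Each loss is
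\begin{equation}\label{LTrate}
O_p\bigg(\sqrt{\frac{\log^3n}{n^{2-\beta_1}T}}\bigg)+O_p\bigg(\frac{\log^2n}{T}\bigg)
\qquad\text{provided that}\qquad \frac{\log^3n}{T}\to0,
\end{equation}
where $\|\Sigma\|_F^2=O(n^{\beta_1})$ and $\beta_1\le2$. The theorem assumes moments of all orders, an entrywise comparison of fourth moments with those of a normal vector, bounded $n_j$, and well conditioned $\Sigma_j$. It does not treat growing $n_j$ and comes with no lower bound.

The most precise later results concern normal data. \citet{MH} showed that the quadratic form estimator is inefficient, although it can be consistent from one observation. \citet{FORW} proved nearly optimal bounds for the maximum likelihood estimator that do not involve condition numbers, and \citet{HC} reduced their sample requirement to $nT\ge Cv^2\max_jn_j^2$. These bounds rest on the fact that a whitened normal sample consists of $nT$ independent variables. Outside the normal family, \citet{LP} treated $v=2$ under moment conditions of high order, and \citet{ZSK} allowed heavy tails when $v=2$ and the sub-matrices are bandable. \citet{PR} obtained Frobenius bounds in terms of effective ranks for $v=2$ under exponential moment conditions; see \citet{PPRN} for three sub-matrices.

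A separate literature imposes no structure on $\Sigma$ and assumes only bounded kurtosis of projections \citep{MZ,AZ,OR}. This allows heavy tails and common volatility shocks, both typical of economic data. The optimal relative spectral error is then governed by $\tr\Sigma/\|\Sigma\|_{\ell_2}$, and is of order $\sqrt{n/T}$ near the identity. To our knowledge, the optimal rates for (\ref{model}) under a kurtosis bound alone were not known, even for $v=2$.

In this article we find these rates for all six losses and all $v,n_1,\dots,n_v$. Let $\kappa$ be the kurtosis bound. For both $\Sigma$ and $\Sigma^{-1}$, the minimax relative error in the norm $\|\cdot\|_*$ is of order
\begin{equation}\label{rates}
\min\bigg\{1,\sqrt{\frac{\kappa d_*}{T}}\bigg\},\qquad\text{where}\quad
d_F:=\max_jn_j,\quad d_{\ell_2}:=\sum_{j}n_j,\quad d_1:=\sum_{j}n_j^2 .
\end{equation}
No logarithmic factor is suppressed and no eigenvalue condition is imposed. The number of sub-matrices does not enter the Frobenius rate, and for $\Sigma$ that rate is attained in closed form. In the spectral rate, the product of the $n_j$ that appears in the unstructured theory is replaced by their sum. If the $n_j$ and $\kappa$ are bounded, the exact conditions for consistency are $T\to\infty$ in the Frobenius norm and $\log n/T\to0$ in the other two norms.

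We also revisit (\ref{LTrate}) under the assumptions of \citet{LT}. If the sample covariance matrix has divisor $T-1$, the rate improves to $\sqrt{\log^2n/(n^{2-\beta_1}T)}$ for every $T\ge2$, and their moment condition of all orders is not needed.

Section \ref{sec model} sets out the model and Section \ref{sec est} defines the estimators. Section \ref{sec rate} gives the rates of convergence and Section \ref{sec lower} the matching lower bounds. Section \ref{sec concl} concludes. The proofs are in Appendix \ref{app A}, with auxiliary lemmas in Appendix \ref{app B}.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_{\ell_2}$ for the spectral norm, and $\|A\|_1:=\sum_{k,l}|A_{kl}|$. The symbol $*$ ranges over $\{F,\ell_2,1\}$. The relative error is
\[
\Ls_*(\hat S,S):=\|\hat S-S\|_*/\|S\|_* .
\]
For nonzero matrices, $\sin(\hat S,S):=\min_{c\in\mathbb R}\Ls_F(c\hat S,S)$ is the sine of their angle in the trace inner product. The positive semidefinite order is $\preceq$, and $\KL$ is the Kullback--Leibler divergence. We set $\bar n:=\max_jn_j$. The letters $C$ and $c$, when used in bounds, denote absolute positive constants that may change from line to line.

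\section{The Model and Identification}\label{sec model}

The observations $y_1,\dots,y_T\in\mathbb R^n$ have an unknown mean $\mu$ and a covariance matrix $\Sigma$ of the form (\ref{model}). Put $\dot y_t:=y_t-\mu$. A \textit{product vector} is a vector $u_1\otimes\cdots\otimes u_v$ with $u_j\in\mathbb R^{n_j}$.

For an $n_j\times n_j$ matrix $B$, let $B^{[j]}:=I\otimes\cdots\otimes B\otimes\cdots\otimes I$, with $B$ in position $j$. The partial trace $\PTR_j(S)$ of an $n\times n$ matrix $S$ is defined by $\tr(B\PTR_j(S))=\tr(B^{[j]}S)$ for all $B$. As in \citet{LT}, the parameters are identified through
\[
R_j:=\frac{\Sigma_j}{n_j}=\frac{\PTR_j(\Sigma)}{\tr\Sigma},\qquad \Sigma=\tr(\Sigma)\bigotimes_{j=1}^vR_j .
\]
Multiplying the data by an invertible Kronecker product preserves the form (\ref{model}). We shall use this repeatedly.

\section{Estimation}\label{sec est}

The sample covariance matrix of a set of $m\ge2$ observations is always centred at the mean of that set and has divisor $m-1$. Observations left over after a division into equal blocks are discarded. If a definition below allows several values, any measurable choice may be used. If it allows none, the estimator is set to the identity.

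\subsection{The Quadratic Form Estimator and a Rescaled Version}

Given a sample covariance matrix $M$, let
\begin{equation}\label{QF}
\tilde R_j:=\frac{\PTR_j(M)}{\tr M},\qquad \tilde R:=\bigotimes_j\tilde R_j,\qquad \tilde\Sigma:=\tr(M)\,\tilde R ,
\end{equation}
with $\tilde R_j:=I/n_j$ if $M=0$. For the full sample, $\tilde\Sigma$ is $T/(T-1)$ times the estimator of \citet{LT}.

Our estimator of $\Sigma$ for the Frobenius norm changes the scalar in front of $\tilde R$. Compute $\tilde R$ from the first $\lfloor T/2\rfloor$ observations, let $M'$ be the sample covariance matrix of the others, and put
\[
\hat\Sigma^{(F)}:=\frac{\tr(\tilde RM')}{\tr(\tilde R^2)}\,\tilde R .
\]

\subsection{A Pilot Estimator}\label{sec pilot}

For the other five losses we first estimate the sub-matrices roughly, in order to remove the effect of their condition numbers. Fix $\delta\in(0,1)$. Divide the first $\lfloor T/4\rfloor$ observations into $K:=\lceil C_0\bar n/\delta\rceil$ equal blocks, where $C_0$ is a large absolute constant. Let $M_1,\dots,M_K$ be their sample covariance matrices and $\bar M$ the average of these. Let $\hat W=\bigotimes_j\hat W_j$ minimise $\tr(W\bar M)$ over
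\[
\mathcal W:=\Big\{\bigotimes_jW_j:\ W_j\succ0,\ \det W_j=1\Big\}.
\]
This is a quasi-maximum likelihood estimator of the shape of $\Sigma^{-1}$. We use it only to generate directions.

Let $\vartheta_k$ be uniform on the unit sphere of $\mathbb R^{n_k}$ and $b$ uniform on $\{1,\dots,K\}$, all independent, and put $u_k:=\hat W_k^{1/2}\vartheta_k$. For $a\in\mathbb R^{n_j}$, let $u[a]$ be $u_1\otimes\cdots\otimes u_v$ with $u_j$ replaced by $a$. Holding the data fixed, let $q_j(a)$ be the lower median of the distribution of $u[a]\tp M_bu[a]$. Choose $P_j\succ0$ such that
\begin{equation}\label{pilot}
\bigg|\frac{q_j(a)}{a\tp P_ja}-1\bigg|\le\frac1{50}\qquad\text{for all }a\ne0 .
\end{equation}

Set $P:=\bigotimes_jP_j$, and $x_t:=P^{-1/2}y_t$ for $t>\lfloor T/4\rfloor$. Given the pilot, $x_t$ has covariance matrix
\[
A:=P^{-1/2}\Sigma P^{-1/2}=\sigma_A^2\bigotimes_jA_j,\qquad \tr A_j=n_j .
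\]
Lemma \ref{lem pilot} shows that, with high probability, every $A_j$ lies in
\[
\mathcal C_j:=\{B=B\tp:\ \tr B=n_j,\ \|B-I\|_{\ell_2}\le1/9\}.
\]

\subsection{The $\ell_1$ and Spectral Norms}

For the $\ell_1$ norm, let $\tilde A$ be the quadratic form estimator computed from the $x_t$, and put $\hat\Sigma^{(1)}:=P^{1/2}\tilde AP^{1/2}$.

For the spectral norm we use the median-of-means device; see \citet{LM} for a survey. Divide the $x_t$ into $K':=\lceil24d_{\ell_2}/\delta\rceil$ equal blocks. Let $q(u)$ be the median, over blocks, of the sample variance of $u\tp x_t$. Let $\mathcal U_j$ be the set of at most $9^{n_j}$ unit vectors given by Lemma \ref{lem std}(i), and let $\mathcal U:=\{u_1\otimes\cdots\otimes u_v:u_j\in\mathcal U_j\}$. Choose $\hat A=\hat\sigma_A^2\bigotimes_j\hat A_j$, with $\hat\sigma_A^2>0$ and $\hat A_j\in\mathcal C_j$, to minimise
\[
\max_{u\in\mathcal U}\big|\log(u\tp\hat Au)-\log q(u)\big| ,
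\]
and put $\hat\Sigma^{(\ell_2)}:=P^{1/2}\hat AP^{1/2}$.

The corresponding estimators $\hat\Omega^{(1)}$ and $\hat\Omega^{(\ell_2)}$ of $\Sigma^{-1}$ are the inverses of $\hat\Sigma^{(1)}$ and $\hat\Sigma^{(\ell_2)}$.

\subsection{The Precision Matrix in the Frobenius Norm}

This loss weights most heavily the directions of small variance, which have to be learned. We do so by a version of iterative refinement for linear systems. Put $D_j:=P_j^{-1}/\|P_j^{-1}\|_F$, $\hat A_{j,0}:=I$ and $J:=1+\lceil\log_2\bar n\rceil$. For $k=1,\dots,J$, carry out the following steps.
\begin{enumerate}[(i)]
\item Set $X_j:=\hat A_{j,k-1}^{-1}D_j$ and $Q_j:=X_jX_j\tp+I/n_j$.
\item Compute $\tilde R_j$ as in (\ref{QF}) from the vectors $(\bigotimes_lQ_l^{1/2})x_t$, using $m_k:=\lfloor2^{k-J}T/4\rfloor$ observations not used before.
\item Choose $(c_j,\hat A_{j,k})\in\mathbb R\times\mathcal C_j$ to minimise $\|\tilde R_j-c_jQ_j^{1/2}\hat A_{j,k}Q_j^{1/2}\|_F$.
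\end{enumerate}
At least $T/4$ observations $y_t$ remain; let $M''$ be their sample covariance matrix. Define
\[
\hat\Phi_j:=D_j^{1/2}\hat A_{j,J}^{-1}D_j^{1/2},\qquad \hat\Phi:=\bigotimes_j\hat\Phi_j,\qquad
\hat\Omega^{(F)}:=\frac{\tr(\hat\Phi^2)}{\tr(\hat\Phi^3M'')}\,\hat\Phi .
\]

\section{The Rate of Convergence}\label{sec rate}

\subsection{Arbitrary Sub-matrices}

\begin{assumption}\label{as ind}
The $y_t$ are independent, with common mean $\mu$ and common covariance matrix $\Sigma$ of the form (\ref{model}).
\end{assumption}

\begin{assumption}\label{as kurt}
For every $t$ and every product vector $u$, $\E(u\tp\dot y_t)^4\le\kappa\,(u\tp\Sigma u)^2$.
\end{assumption}

Assumption \ref{as kurt} is the usual kurtosis bound, required only along product vectors. It is preserved, with the same $\kappa$, when the data are multiplied by a Kronecker product. It holds if $\dot y_t$ is a normal vector times an independent volatility with a finite fourth moment. Such data can violate the fourth moment condition of \citet{LT}: when $\Sigma=I$ and the volatility is not constant, the squared coordinates are positively correlated, whereas those of a normal vector are uncorrelated. The assumption also holds for their multiplicative model $\dot y_t=\varepsilon_t^1\otimes\cdots\otimes\varepsilon_t^v$ with independent components, where $\kappa$ is the product of the components' kurtosis bounds.

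\begin{thm}\label{thm main}
There is an absolute constant $C$ with the following property. Suppose Assumptions \ref{as ind} and \ref{as kurt} hold. Let $*\in\{F,\ell_2,1\}$, let $d_*$ be as in (\ref{rates}), and let $\delta\in(0,1)$. If $T\ge C\kappa d_*/\delta$, then each of the inequalities
\[
\frac{\|\hat\Sigma^{(*)}-\Sigma\|_*}{\|\Sigma\|_*}\le C\sqrt{\frac{\kappa d_*}{\delta T}},
\qquad\qquad
\frac{\|\hat\Omega^{(*)}-\Sigma^{-1}\|_*}{\|\Sigma^{-1}\|_*}\le C\sqrt{\frac{\kappa d_*}{\delta T}}
\]
holds with probability at least $1-\delta$.
\end{thm}

None of the estimators uses $\kappa$. The theorem covers many small sub-matrices, a few large ones, and every case in between. In the spectral case the proof gives more, namely $e^{-C\epsilon}\Sigma\preceq\hat\Sigma^{(\ell_2)}\preceq e^{C\epsilon}\Sigma$ with $\epsilon^2=\kappa d_{\ell_2}/(\delta T)$. The variances of all portfolios are therefore estimated simultaneously with small relative error.

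For the closed-form estimator there is an explicit bound.

\begin{thm}\label{thm frob}
Suppose Assumptions \ref{as ind} and \ref{as kurt} hold and $T\ge4$. Then
\[
\E\,\frac{\|\hat\Sigma^{(F)}-\Sigma\|_F^2}{\|\Sigma\|_F^2}\le\frac{25\kappa r}{T},
\qquad\text{where}\quad r:=\max_j\frac{(\tr\Sigma_j)^2}{\|\Sigma_j\|_F^2}\le\bar n .
\]
\end{thm}

The model has more than $v$ parameters, yet $v$ does not appear. The reason is that the errors of the $v$ partial traces are controlled by orthogonal components of a single random function, whose mean square is bounded by $2\kappa/m$ in a sample of size $m$. The \textit{sum} of their squares is then of order $\kappa/m$ (Lemma \ref{lem bessel}). Bounding each error separately loses a factor $v$.

\subsection{Bounded and Well Conditioned Sub-matrices}

We now return to the regime of \citet{LT} and to the full-sample estimator $\tilde\Sigma$.

\begin{assumption}\label{as bdd}
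As $v\to\infty$, $\bar n$ stays bounded and $\min_j\lambda_{\min}(\Sigma_j)$ stays bounded away from zero.
\end{assumption}

This is their Assumption 4.2. It implies that $v$ is of the exact order $\log n$.

\begin{assumption}\label{as weak}
For some $\gamma=\gamma_n$, we have $\|\Sigma\|_F^2\le\gamma(\tr\Sigma)^2$ and
$\var(\dot y_t\tp B^{[j]}\dot y_t)\le\gamma(\tr\Sigma)^2$ for all $t$, all $j$ and all symmetric $B$ with $\|B\|_{\ell_2}\le1$.
\end{assumption}

A small $\gamma$ expresses cross-sectional weak dependence: the partial traces of a single observation already average out.

\begin{thm}\label{thm QF}
Suppose Assumptions \ref{as ind} and \ref{as bdd} hold and $T\ge2$. Let $*\in\{F,\ell_2,1\}$ and $s\in\{1,-1\}$. In each case below, suppose that the stated rate tends to zero.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as kurt}, $\Ls_*(\tilde\Sigma^s,\Sigma^s)=O_p\big(\sqrt{\kappa\log n/T}\big)$.
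\item Under Assumption \ref{as weak}, $\Ls_*(\tilde\Sigma^s,\Sigma^s)=O_p\big(\sqrt{\gamma\log^2n/T}\big)$.
\end{enumerate}
\end{thm}

By part (i), in this regime $\tilde\Sigma$ attains the spectral and $\ell_1$ rates in (\ref{rates}) without a pilot. Part (ii) has the following consequence.

\begin{corollary}\label{cor LT}
Suppose Assumptions \ref{as ind} and \ref{as bdd} hold, $\sigma^2$ is fixed and $\|\Sigma\|_F^2=O(n^{\beta_1})$. Suppose also that $\var(\dot y_t\otimes\dot y_t)\le C\var(z\otimes z)$ entrywise for every $t$, where $z\sim N(0,\Sigma)$. Then, for any sequence of sample sizes $T\ge2$, all six losses $\Ls_*(\tilde\Sigma^s,\Sigma^s)$ tend to zero in probability and are
\[
O_p\bigg(\sqrt{\frac{\log^2n}{n^{2-\beta_1}T}}\bigg).
\]
\end{corollary}

Every hypothesis of the corollary is a hypothesis of Theorem 4.1 of \citet{LT}. Returning to the divisor $T$ adds only $O_p(1/T)$ to the losses, so the corollary implies (\ref{LTrate}).

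\section{Lower Bounds}\label{sec lower}

\begin{thm}\label{thm lower}
There is an absolute constant $c>0$ with the following property. Let $s\in\{1,-1\}$ and let $\hat S$ be any estimator of $\Sigma^s$.
\begin{enumerate}[(i)]
\item Let $v\ge1$, $n_1,\dots,n_v\ge2$, $T\ge1$, $\kappa\ge4$ and $*\in\{F,\ell_2,1\}$. There is an i.i.d.\ model satisfying Assumptions \ref{as ind} and \ref{as kurt} under which
\[
\Prob\Big(\Ls_*(\hat S,\Sigma^s)\ge c\min\big\{1,\sqrt{\kappa d_*/T}\big\}\Big)\ge\frac1{11}.
\]
The kurtosis bound holds in this model for every $u\in\mathbb R^n$.
\item Let all $n_j=2$, $T\ge1$, $8/n\le\gamma\le1/v$ and $*\in\{\ell_2,1\}$. There is an i.i.d.\ model satisfying Assumptions \ref{as ind} and \ref{as weak} under which
\[
\Prob\Big(\Ls_*(\hat S,\Sigma^s)\ge c\min\big\{1,\sqrt{\gamma\log^2n/T}\big\}\Big)\ge\frac1{11}.
\]
\end{enumerate}
In both parts $\mu=0$ and all eigenvalues of $\Sigma$ lie in $[1/2,2]$.
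\end{thm}

The zero estimator has relative error one. Theorems \ref{thm main} and \ref{thm lower}(i) therefore establish (\ref{rates}) at every sample size, for $\kappa\ge4$ and any fixed $\delta<1/11$. Letting $\delta$ tend to zero slowly, we see that a uniformly consistent estimator exists if and only if $\kappa d_*/T\to0$.

For exactly normal data, the bounds of \citet{FORW} and \citet{HC} have $nT$ in place of $T$, and we do not improve on them. Part (i) shows that no estimator retains that gain under a kurtosis bound alone. Part (ii) shows that the factor $\log^2n$ in Theorem \ref{thm QF}(ii) cannot be reduced under Assumption \ref{as weak} in the spectral and $\ell_1$ norms. For large $n$ it covers $\gamma=8n^{\beta_1-2}$ with any $1\le\beta_1<2$.

\section{Concluding Remarks}\label{sec concl}

Under a kurtosis bound, the three norms considered by \citet{LT} lead to three different effective dimensions, and in each norm the precision matrix can be estimated at the same rate as the covariance matrix.

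Two questions remain open. The estimators $\tilde\Sigma$ and $\hat\Sigma^{(F)}$ are in closed form, but we do not claim that the pilot or the spectral estimator can be computed in polynomial time. We have also not sought the best dependence on $\delta$.

\appendix

\section{Appendix}\label{app A}

For a sample covariance matrix $M$ of $m\ge2$ observations, define
\begin{equation}\label{Delta}
\tau:=\frac{\tr M}{\tr\Sigma},\qquad E_j:=\frac{\PTR_j(M)}{\tr\Sigma}-\tau R_j,\qquad
\Delta^2:=(\tau-1)^2+\sum_{j=1}^v\|E_j\|_F^2 .
\end{equation}
If $\tau>0$, then $\tilde R_j-R_j=E_j/\tau$ and $\tilde\Sigma=\tau\tr(\Sigma)\tilde R$. In particular,
\begin{equation}\label{shape}
\sum_j\|\tilde R_j-R_j\|_F^2\le4\Delta^2\qquad\text{whenever }\Delta\le1/2 .
\end{equation}
We use the same notation for transformed data, with $\Sigma$ replaced by their covariance matrix.

\subsection{Proof of Theorem \ref{thm frob}}

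The proof rests on the following lemma. Its orthogonality argument is the first-order projection of \citet{Hoe}, applied to a product measure on directions.

\subsubsection{Lemma \ref{lem bessel}}

\begin{lemma}\label{lem bessel}
Under Assumptions \ref{as ind} and \ref{as kurt}, $\E\Delta^2\le2\kappa/m$.
\end{lemma}

\begin{proof}
Fix $j$. Let $e_k$ be orthonormal eigenvectors of $R_j$, with eigenvalues $\lambda_k>0$ that sum to one. Let $\mathcal A_j$ consist of the vectors
\[
\sqrt{\lambda_k}\,e_k\quad(1\le k\le n_j),\qquad
\big(\sqrt{\lambda_l}\,e_k\pm\sqrt{\lambda_k}\,e_l\big)/\sqrt2\quad(k<l).
\]
Then $\sum_{a\in\mathcal A_j}aa\tp=\sum_k(\sum_l\lambda_l)e_ke_k\tp=I$. Hence $p_j(a):=a\tp R_ja$ is a probability distribution on $\mathcal A_j$. It equals $\lambda_k^2$ for a vector of the first kind and $\lambda_k\lambda_l$ for one of the second kind.

Let $G$ be symmetric, with entries $G_{kl}$ in the basis $\{e_k\}$. For the two kinds of vector, $a\tp Ga$ equals $\lambda_kG_{kk}$ and $(\lambda_lG_{kk}+\lambda_kG_{ll})/2\pm\sqrt{\lambda_k\lambda_l}\,G_{kl}$, respectively. Therefore
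\begin{equation}\label{frame}
\sum_{a\in\mathcal A_j}\frac{(a\tp Ga)^2}{p_j(a)}\ge\sum_kG_{kk}^2+2\sum_{k<l}G_{kl}^2=\|G\|_F^2 .
\end{equation}

Now hold the data fixed, draw $a_j\sim p_j$ independently, and write $\E_p$ for expectation over these draws. Put $u:=a_1\otimes\cdots\otimes a_v$ and $f:=u\tp Mu/u\tp\Sigma u$. The probability of $(a_1,\dots,a_v)$ is $u\tp\Sigma u/\tr\Sigma$. Since $\sum_{a\in\mathcal A_k}aa\tp=I$ for every $k$,
\[
\E_pf=\tau,\qquad \E_p[f\mid a_j]-\tau=\frac{a_j\tp E_ja_j}{p_j(a_j)} .
\]
The second expression is the orthogonal projection of $f-1$ onto the mean-zero functions of $a_j$. These $v$ spaces are orthogonal to one another and to the constants. Bessel's inequality and (\ref{frame}) give
\[
\Delta^2\le(\tau-1)^2+\sum_j\sum_{a\in\mathcal A_j}\frac{(a\tp E_ja)^2}{p_j(a)}\le\E_p(f-1)^2 .
\]
For each fixed $u$, Lemma \ref{lem var}(ii) gives $\E(f-1)^2\le2\kappa/m$. Averaging over $u$ completes the proof.
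\end{proof}

\subsubsection{Proof of Theorem \ref{thm frob}}

\begin{proof}
Both subsamples have at least $m=\lfloor T/2\rfloor\ge2T/5$ observations. Projecting $\Sigma$ onto the line spanned by $\tilde R$ gives
\[
\Ls_F(\hat\Sigma^{(F)},\Sigma)^2=\sin^2(\tilde R,\Sigma)+\frac{[\tr(\tilde R(M'-\Sigma))]^2}{\|\tilde R\|_F^2\|\Sigma\|_F^2}.
\]
Given $\tilde R$, the second term has expectation at most $2\kappa/m$, by Lemma \ref{lem var}(ii) and the Cauchy--Schwarz inequality.

The first term is at most $4r\Delta^2$. If $\Delta\le1/2$, this follows from Lemma \ref{lem prod}(ii), (\ref{shape}) and $\|R_j\|_F^{-2}\le r$. If $\Delta>1/2$, it holds because $r\ge1$. By Lemma \ref{lem bessel}, the total expectation is at most $10\kappa r/m\le25\kappa r/T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

We begin with the pilot. A union bound over $j$ would add a term $\log v$ to the sample requirement. We avoid it by a change of measure on directions, in the spirit of the PAC-Bayesian arguments of \citet{Oli} and \citet{CG}. The convexity in Step 3 below is a case of the geodesic convexity of \citet{Wie}, which \citet{FORW} also used to localise the likelihood estimator.

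\subsubsection{Lemma \ref{lem pilot}}

\begin{lemma}\label{lem pilot}
There are absolute constants $C_0$ and $C$ such that, under Assumptions \ref{as ind} and \ref{as kurt} and for $T\ge C\kappa\bar n/\delta$, the following holds with probability at least $1-\delta/2$: the pilot exists and $A_j\in\mathcal C_j$ for every $j$.
\end{lemma}

\begin{proof}
We first reduce to $\Sigma=I$. Write $\Sigma=\varsigma\bigotimes_jS_j$ with $\det S_j=1$, and replace $y_t$ by $\Sigma^{-1/2}y_t$. The minimisers $\hat W_j$ become $S_j^{1/2}\hat W_jS_j^{1/2}$. The law of $L\vartheta_k$ depends on the square matrix $L$ only through $LL\tp$. So $q_j(a)$ becomes $q_j(S_j^{-1/2}a)/\varsigma$, and the solutions $P_j$ of (\ref{pilot}) become $S_j^{-1/2}P_jS_j^{-1/2}/\varsigma$. The eigenvalues of $A_j$ are unchanged. As the argument below covers every choice of $\hat W$ and $P_j$, we may assume $\Sigma=I$.

Let $\eta\le1/225$ be a small absolute constant, to be fixed in Step 4, and put $\zeta:=15\sqrt\eta\le1$. We choose $C_0$ after $\eta$. We then choose $C$ so that the block size $m$ is at least $4\kappa/\eta^3$.

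\medskip\noindent\textit{Step 1: the good event.}
For a nonzero product vector $u$, call $(b,u)$ \textit{accurate} if $|u\tp M_bu-\|u\|_2^2|\le\eta\|u\|_2^2$. Call $u$ \textit{bad} if $(b,u)$ is inaccurate for more than $\eta K$ blocks. Both properties depend only on the \textit{direction} of $u$, by which we mean the tuple $(u_j/\|u_j\|_2)_{j\le v}$. Let $\pi$ be the uniform law on directions.

By Lemma \ref{lem var}(ii) and Chebyshev's inequality, a fixed pair is inaccurate with probability at most $2\kappa/(m\eta^2)\le\eta/2$. By Hoeffding's inequality, a fixed $u$ is bad with probability at most $e^{-K\eta^2/2}$. Also $\var(\tr\bar M/n)\le2\kappa/(Km)$. Fubini's theorem and Markov's inequality now show that the event
\begin{equation}\label{good}
\pi(\text{bad})\le e^{-K\eta^2/4},\qquad \tr\bar M/n\le1+\eta
\end{equation}
has probability at least $1-e^{-K\eta^2/4}-1/K$. This is at least $1-\delta/2$ if $C_0$ is large. Fix data satisfying (\ref{good}). In the rest of the proof, probabilities and expectations refer only to the auxiliary variables.

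Put $\Lambda:=\bar n\{1+\log(2/\eta)\}$. By Lemma \ref{lem std}(ii), every law $\rho$ with $\KL(\rho\|\pi)\le\Lambda$ has $\rho(\text{bad})\le4(\Lambda+\log2)/(K\eta^2)$, which is at most $\eta$ if $C_0$ is large. So, whenever the direction of $u$ has such a law and $b$ is uniform and independent of $u$,
\begin{equation}\label{acc}
\Prob\big((b,u)\text{ is inaccurate}\big)\le2\eta .
\end{equation}

\medskip\noindent\textit{Step 2: directions generated by $W\in\mathcal W$.}
Put $\psi_j:=\tr W_j/n_j$, which is at least one because $\det W_j=1$, and $\psi=\psi(W):=\prod_j\psi_j$. Let $u_j:=W_j^{1/2}\vartheta_j$ and $\xi_j:=\|u_j\|_2^2$, so that $\E\xi_j=\psi_j$. By Lemma \ref{lem std}(iii), the density of $u_j/\|u_j\|_2$, evaluated at that point, is $\xi_j^{n_j/2}$. By Jensen's inequality, the law $\rho_W$ of the direction of $u=\bigotimes_ju_j$ satisfies
\begin{equation}\label{KLW}
\KL(\rho_W\|\pi)=\sum_j\frac{n_j}2\E\log\xi_j\le\frac{\bar n}2\log\psi .
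\end{equation}

Let $\lambda_i\in(0,n_j]$ be the eigenvalues of $W_j/\psi_j$. On this interval, $(\lambda-1)^2\le2n_j(\lambda-1-\log\lambda)$. Moreover $\sum_i(\lambda_i-1-\log\lambda_i)=n_j\log\psi_j$. Lemma \ref{lem std}(iii) thus gives
\[
\frac{\E\xi_j^2}{\psi_j^2}=1+\frac{2\sum_i(\lambda_i-1)^2}{n_j(n_j+2)}\le1+4\log\psi_j\le\psi_j^4 .
\]
By independence, if $\xi$ is the product of any subset of the $\xi_j$, then
\begin{equation}\label{xi}
\E\xi\ge1,\qquad \E\xi^2\le\psi^6 .
\end{equation}

\medskip\noindent\textit{Step 3: localising $\hat W$.}
Suppose $\psi(W)=1+\zeta\le2$. By (\ref{KLW}), we may apply (\ref{acc}) to $u$. Using $\E uu\tp=W/n$, $M_b\succeq0$, the Cauchy--Schwarz inequality and (\ref{xi}), we obtain
\begin{align*}
\frac{\tr(W\bar M)}n=\E\,u\tp M_bu
&\ge(1-\eta)\,\E\big[\|u\|_2^2\,1\{(b,u)\text{ is accurate}\}\big]\\
&\ge(1-\eta)\big(\psi-\psi^3\sqrt{2\eta}\big)\ge(1-\eta)(1+3\sqrt\eta)>1+\eta\ge\frac{\tr\bar M}n .
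\end{align*}
Suppose next that $\psi(W)>1+\zeta$. Then $\psi(W^h)=1+\zeta$ for some $h\in(0,1)$, and $W^h\in\mathcal W$. The function $h\mapsto\tr(W^h\bar M)$ is a nonnegative combination of exponentials and hence convex. So $\tr(W\bar M)>\tr\bar M$ in this case too. The set $\{W\in\mathcal W:\psi(W)\le1+\zeta\}$ is compact and contains $I$. Thus $\hat W$ exists, and every minimiser has $\psi(\hat W)\le1+\zeta$.

\medskip\noindent\textit{Step 4: the medians.}
Take $W=\hat W$. Fix $j$ and a unit vector $a\in\mathbb R^{n_j}$, and let $\xi:=\prod_{k\ne j}\xi_k$. By (\ref{xi}), $\E(\xi-1)^2\le(1+\zeta)^6-1\le63\zeta$. Hence $|\xi-1|\le16\sqrt\zeta$ with probability at least $3/4$.

Let $g$ be uniform on the unit ball of $\mathbb R^{n_j}$, independent of everything else. Then $g/\|g\|_2$ is uniform on the sphere. The vector $a+\eta g$ has density at most $(2/\eta)^{n_j}$ with respect to the uniform law on the ball of radius two. After normalisation, its divergence from the uniform law on the sphere is therefore at most $n_j\log(2/\eta)$. Each summand in (\ref{KLW}) is nonnegative, so (\ref{acc}) applies to both $u[g]$ and $u[a+\eta g]$. With probability at least $3/4-4\eta>1/2$, both of these vectors form accurate pairs with $b$, and $|\xi-1|\le16\sqrt\zeta$.

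On that event, the seminorm $N(x):=(u[x]\tp M_bu[x]/\xi)^{1/2}$ satisfies
\[
N(g)\le(1+\eta)^{1/2},\qquad (1-\eta)^{3/2}\le N(a+\eta g)\le(1+\eta)^{3/2}.
\]
The triangle inequality gives $|N(a)-1|\le4\eta$. We fix $\eta$ so small that these bounds force $|\xi N(a)^2-1|\le1/50$. Since the event has probability above $1/2$, we get $|q_j(a)-1|\le1/50$.

On (\ref{good}) this conclusion holds for all $j$ and all unit vectors $a$. So $P_j=I$ satisfies (\ref{pilot}), and every solution has its eigenvalues in $[49/51,51/49]$. The condition number of $A_j$ is then at most $(51/49)^2<10/9$. Its average eigenvalue is one, so $A_j\in\mathcal C_j$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm main}}

\begin{proof}
The bound for $\hat\Sigma^{(F)}$ follows from Theorem \ref{thm frob} and Markov's inequality. For the other bounds, note that $d_*\ge\bar n$, so Lemma \ref{lem pilot} applies. We condition on a pilot with $A_j\in\mathcal C_j$ for all $j$, and prove each bound with conditional probability at least $1-\delta/2$. Put $\epsilon:=\sqrt{\kappa d_*/(\delta T)}$. By enlarging the constant in the sample requirement, we may take $\epsilon$ below any given absolute constant.

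\medskip\noindent\textit{The $\ell_1$ norm.}
Apply (\ref{Delta}) to the $x_t$, so that $R_j=A_j/n_j$. By Lemma \ref{lem bessel}, $\Delta\le C\sqrt{\kappa/(\delta T)}\le1/2$ with probability at least $1-\delta/2$. Let $H_j:=R_j^{-1/2}(\tilde R_j-R_j)R_j^{-1/2}$. By (\ref{shape}) and the Cauchy--Schwarz inequality,
\[
\sum_j\|H_j\|_F\le\frac98\sum_jn_j\|\tilde R_j-R_j\|_F\le3\sqrt{d_1}\,\Delta\le C\epsilon .
\]
With $L_j:=P_j^{1/2}R_j^{1/2}$ we have
\[
\Sigma=\tr(A)\bigotimes_jL_jL_j\tp,\qquad \hat\Sigma^{(1)}=\tau\tr(A)\bigotimes_jL_j(I+H_j)L_j\tp .
\]
Lemmas \ref{lem l1} and \ref{lem prod}(i) give $\Ls_1(\hat\Sigma^{(1)},\Sigma)\le\exp(|\tau-1|+\sum_j\|H_j\|_F)-1\le C\epsilon$. For the inverse, replace $\tau$, $L_j$ and $H_j$ by $1/\tau$, $(L_j\tp)^{-1}$ and $(I+H_j)^{-1}-I$. The last matrix has Frobenius norm at most $2\|H_j\|_F$, so the same bound follows.

\medskip\noindent\textit{The spectral norm.}
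Let $m$ be the block size and $\epsilon':=\sqrt{8\kappa/m}\le C\epsilon$. Fix $u\in\mathcal U$. By Lemma \ref{lem var}(ii), the sample variance in a block has relative error above $\epsilon'$ with probability at most $1/4$. By Hoeffding's inequality, $|q(u)/u\tp Au-1|>\epsilon'$ with probability at most $e^{-K'/8}$. Since $|\mathcal U|e^{-K'/8}\le9^{d_{\ell_2}}e^{-3d_{\ell_2}/\delta}\le\delta/2$, we may assume that $|\log q(u)-\log(u\tp Au)|\le2\epsilon'$ for all $u\in\mathcal U$.

The matrix $A$ is a candidate in the definition of $\hat A$. Hence $|f|\le4\epsilon'$ on $\mathcal U$, where
\[
f(u):=\log\frac{u\tp\hat Au}{u\tp Au}=\log\frac{\hat\sigma_A^2}{\sigma_A^2}+\sum_jf_j(u_j),\qquad f_j(a):=\log\frac{a\tp\hat A_ja}{a\tp A_ja}.
\]
Let $\omega_j:=\max_{\mathcal U_j}f_j-\min_{\mathcal U_j}f_j$. Because $f$ is additive and the $u_j$ vary freely,
\[
\sum_j\omega_j=\max_{\mathcal U}f-\min_{\mathcal U}f\le8\epsilon' .
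\]
Put $B_j:=\exp(-\min_{\mathcal U_j}f_j)\hat A_j$. For $a\in\mathcal U_j$ we have $0\le a\tp(B_j-A_j)a\le\frac{10}9(e^{\omega_j}-1)\le2\omega_j$. By Lemma \ref{lem std}(i), $\|B_j-A_j\|_{\ell_2}\le4\omega_j$, and so
\[
(1-5\omega_j)A_j\preceq B_j\preceq(1+5\omega_j)A_j .
\]
Now $\hat A=\exp(\min_{\mathcal U}f)\,\sigma_A^2\bigotimes_jB_j$, and Kronecker products preserve the order of positive semidefinite matrices. Hence $e^{-C\epsilon}A\preceq\hat A\preceq e^{C\epsilon}A$, that is, $e^{-C\epsilon}\Sigma\preceq\hat\Sigma^{(\ell_2)}\preceq e^{C\epsilon}\Sigma$. The same inequalities hold between the inverses, and both spectral bounds follow.

\medskip\noindent\textit{The precision matrix in the Frobenius norm.}
Let $\Delta_k$ be the quantity (\ref{Delta}) for the data of round $k$. Lemma \ref{lem bessel}, applied conditionally on the earlier rounds, gives $\E\Delta_k^2\le2\kappa/m_k\le16\kappa2^{J-k}/T$. Since $2^J\le4\bar n$, we have $\Prob(\max_k\Delta_k>1/2)\le256\kappa\bar n/T\le\delta/6$. Also $\E\sum_k2^{k-J}\Delta_k\le C\sqrt{\kappa/T}$. Applying Lemma \ref{lem var}(ii) conditionally on $\hat\Phi$ as well, we find that with probability at least $1-\delta/2$,
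\begin{equation}\label{ev}
\max_k\Delta_k\le\frac12,\qquad \sqrt{\bar n}\sum_{k=1}^J2^{k-J}\Delta_k\le C\epsilon,\qquad
\bigg|\frac{\tr(\hat\Phi^3M'')}{\tr(\hat\Phi^3\Sigma)}-1\bigg|\le C\epsilon .
\end{equation}
We work on this event. Put $z_{j,k}:=\|(\hat A_{j,k}^{-1}-A_j^{-1})D_j\|_F$ and $z_k:=(\sum_jz_{j,k}^2)^{1/2}$. We first show that $z_J\le C\epsilon$.

Fix $j$ and $k$, and write $B:=\hat A_{j,k}$. In round $k$, $R_j=Q_j^{1/2}A_jQ_j^{1/2}/h$ with $h:=\tr(Q_jA_j)$. Since $\tr Q_j\le(9/8)^2+1$, we have $h\le3$ and $\|BQ_j^{1/2}\|_F\le2$. Let $e_j:=\|\tilde R_j-R_j\|_F$ and $G:=c_jhB-A_j$. The pair $(1/h,A_j)$ is a candidate in step (iii), so $\|Q_j^{1/2}GQ_j^{1/2}\|_F\le2he_j\le6e_j$. Using $Q_j\succeq I/n_j$ twice,
\[
|c_jh-1|=\frac{|\tr G|}{n_j}\le\frac{\|G\|_F}{\sqrt{n_j}}\le\|GQ_j^{1/2}\|_F\le6\sqrt{n_j}\,e_j .
\]
As $B-A_j=G-(c_jh-1)B$, it follows that $\|(B-A_j)Q_j^{1/2}\|_F\le18\sqrt{n_j}\,e_j$. By the definition of $Q_j$,
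\begin{equation}\label{two}
\|(B-A_j)X_j\|_F\le18\sqrt{n_j}\,e_j,\qquad \|B-A_j\|_F\le18n_je_j .
\end{equation}
Next,
\[
(B^{-1}-A_j^{-1})D_j=B^{-1}(A_j-B)A_j^{-1}D_j=B^{-1}(A_j-B)X_j+B^{-1}(A_j-B)(A_j^{-1}D_j-X_j).
\]
Here $\|B^{-1}(A_j-B)\|_{\ell_2}\le\frac98\cdot\frac29=\frac14$ and $\|A_j^{-1}D_j-X_j\|_F=z_{j,k-1}$. By (\ref{two}), the middle expression gives $z_{j,k}\le23n_je_j$, and the last gives $z_{j,k}\le21\sqrt{n_j}\,e_j+z_{j,k-1}/4$. Taking Euclidean norms over $j$ and using (\ref{shape}),
\[
z_1\le46\bar n\Delta_1,\qquad z_k\le42\sqrt{\bar n}\,\Delta_k+z_{k-1}/4\quad(k\ge2).
\]
Since $2^{1-J}\bar n\le1$, iteration and (\ref{ev}) yield $z_J\le46\sqrt{\bar n}\sum_k2^{k-J}\Delta_k\le C\epsilon$.

We now pass to the loss. Let $\Phi_j:=D_j^{1/2}A_j^{-1}D_j^{1/2}$, which is a positive multiple of $\Sigma_j^{-1}$, and let $G_j:=\hat A_{j,J}^{-1}-A_j^{-1}$. Both $\Phi_j$ and $\hat\Phi_j$ lie between $\frac9{10}D_j$ and $\frac98D_j$, so their Frobenius norms are at least $9/10$. Moreover $\|\hat\Phi_j-\Phi_j\|_F^2=\tr(G_jD_jG_jD_j)\le z_{j,J}^2$. Lemma \ref{lem prod}(ii) gives
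\begin{equation}\label{angle}
\sin^2(\hat\Phi,\Sigma^{-1})\le2z_J^2 .
\end{equation}

It remains to check the scale. Define
\[
p_j:=\frac{\tr(\hat\Phi_j\Phi_j)}{\tr(\hat\Phi_j^2)},\qquad p_j':=\frac{\tr(\hat\Phi_j^3\Phi_j^{-1})}{\tr(\hat\Phi_j^2)} .
\]
The Cauchy--Schwarz inequality, applied to $\Phi_j^{1/2}\hat\Phi_j^{1/2}$ and $\Phi_j^{-1/2}\hat\Phi_j^{3/2}$, gives $p_jp_j'\ge1$. On the other hand,
\[
p_j+p_j'-2=\frac{\tr[\hat\Phi_j(\hat\Phi_j-\Phi_j)\Phi_j^{-1}(\hat\Phi_j-\Phi_j)]}{\tr(\hat\Phi_j^2)}
=\frac{\tr[\hat\Phi_jD_j^{1/2}G_jA_jG_jD_j^{1/2}]}{\tr(\hat\Phi_j^2)}\le2z_{j,J}^2,
\]
where the inequality uses $\hat\Phi_j\preceq\frac98D_j$ and $A_j\preceq\frac{10}9I$. Hence $p_jp_j'\le(1+z_{j,J}^2)^2$, and $1\le\prod_jp_jp_j'\le\exp(2z_J^2)$.

Write $\hat\Omega^{(F)}=\hat c\,\hat\Phi$, and let $c^\circ\hat\Phi$ be the orthogonal projection of $\Sigma^{-1}$ onto the line spanned by $\hat\Phi$. Then
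\[
\frac{c^\circ}{\hat c}=\frac{\tr(\hat\Phi\Sigma^{-1})\tr(\hat\Phi^3M'')}{[\tr(\hat\Phi^2)]^2}=\frac{\tr(\hat\Phi^3M'')}{\tr(\hat\Phi^3\Sigma)}\prod_jp_jp_j' ,
\]
which is within $C\epsilon$ of one by (\ref{ev}). Together with (\ref{angle}), this gives
\[
\Ls_F(\hat\Omega^{(F)},\Sigma^{-1})\le|\hat c/c^\circ-1|+\sin(\hat\Phi,\Sigma^{-1})\le C\epsilon .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm QF} and Corollary \ref{cor LT}}

In this subsection constants may depend on the bounds in Assumption \ref{as bdd}.

\begin{proof}[Proof of Theorem \ref{thm QF}]
The $R_j$ have bounded dimension and eigenvalues in $[c,1]$. So if $\Delta$ is below a small constant, every $\tilde R_j=R_j+E_j/\tau$ is invertible, $\Ls_*(\tilde R_j^s,R_j^s)\le C\|E_j\|_F$, and $|\tau^s-1|\le2\Delta$. Lemma \ref{lem prod}(i) and the Cauchy--Schwarz inequality then give
\[
\Ls_*(\tilde\Sigma^s,\Sigma^s)\le\exp(C\sqrt v\,\Delta)-1 .
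\]
Part (i) follows from Lemma \ref{lem bessel} and $v\le\log_2n$.

Under Assumption \ref{as weak}, Lemma \ref{lem var}(i) gives $\var[\tr(B^{[j]}M)]\le3\gamma(\tr\Sigma)^2/T$ for symmetric $B$ with $\|B\|_{\ell_2}\le1$. Hence $\tau-1$ and each entry of each $E_j$, all of which have mean zero, have second moment at most $C\gamma/T$. So $\E\Delta^2\le Cv\gamma/T$, and part (ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor LT}]
If $G$ is symmetric with nonnegative entries, the entrywise hypothesis gives
\[
\var(\dot y_t\tp G\dot y_t)\le C\var(z\tp Gz)=2C\tr(G\Sigma G\Sigma)\le2C\|G\|_{\ell_2}^2\|\Sigma\|_F^2 .
\]
A symmetric $n_j\times n_j$ matrix $B$ with $\|B\|_{\ell_2}\le1$ is the difference of its entrywise positive and negative parts. Each part has spectral norm at most $\|B\|_F\le\sqrt{\bar n}$. So Assumption \ref{as weak} holds with
\[
\gamma=C\frac{\|\Sigma\|_F^2}{(\tr\Sigma)^2}=C\prod_j\|R_j\|_F^2=O(n^{\beta_1-2}).
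\]
Also $\|R_j\|_F^2\le\lambda_{\max}(R_j)\le1-\lambda_{\min}(R_j)\le1-c$. Hence $\gamma\log^2n\le Cv^2(1-c)^v\to0$, and Theorem \ref{thm QF}(ii) applies for any $T\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm lower}}

We use Assouad's method \citep[Chapter 2]{Tsy} on a large subset of a hypercube. Fix $*$ and write $d:=d_*$. Define weights $w_j$, with sum $d$, as follows. If $*=\ell_2$, let $w_j=n_j$. If $*=1$, let $w_j=n_j^2$. If $*=F$, let $w_j=\bar n$ for one index with $n_j=\bar n$, and $w_j=0$ for the others.

Let $\mathcal Z_j$ be the set of symmetric $n_j\times n_j$ matrices with zero diagonal, off-diagonal entries $\pm1$, and spectral norm at most $8\sqrt{n_j}$. For $0<\alpha\le10^{-3}$ and $Z\in\mathcal Z:=\prod_j\mathcal Z_j$, put
\[
\alpha_j:=\frac{\alpha\sqrt{w_j}}{8d},\qquad X(Z):=\sum_j\alpha_jZ_j^{[j]},\qquad \Sigma(Z):=e^{X(Z)}=\bigotimes_je^{\alpha_jZ_j}.
\]
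Then $\|X(Z)\|_{\ell_2}\le\alpha$, so the eigenvalues of $\Sigma(Z)$ lie in $[1/2,2]$. Call two elements of $\mathcal Z$ \textit{neighbours} if they differ in just one symmetric pair of entries of one $Z_j$.

\subsubsection{Lemma \ref{lem assouad}}

\begin{lemma}\label{lem assouad}
Let $\{\Prob_Z:Z\in\mathcal Z\}$ be laws for the sample with $\KL(\Prob_Z\|\Prob_{Z'})\le1/2$ for all neighbours $Z,Z'$. Then for every estimator $\hat S$ and $s\in\{1,-1\}$ there is a $Z\in\mathcal Z$ with
$\Prob_Z\big(\Ls_*(\hat S,\Sigma(Z)^s)\ge\alpha/800\big)\ge1/11$.
\end{lemma}

\begin{proof}
Let $N(S):=\|S\|_*/\|I\|_*$. Let $\|\cdot\|_{\#}$ be the spectral norm if $*\in\{F,\ell_2\}$, and the maximum absolute row sum if $*=1$. This norm is submultiplicative and dominates $N$, and $\|X(Z)\|_{\#}\le\sum_j8\alpha_j\sqrt{w_j}=\alpha$. The exponential series gives
\begin{equation}\label{lin}
N\big(\Sigma(Z)^s-I-sX(Z)\big)\le\alpha^2,\qquad N(\Sigma(Z)^s)\le e^\alpha .
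\end{equation}

For $Z,Z'\in\mathcal Z$, let $h_j$ be the fraction of off-diagonal positions in which $Z_j$ and $Z_j'$ differ, and let $h(Z,Z'):=\sum_jw_jh_j/d\in[0,1]$. The matrix $G_j:=Z_j-Z_j'$ satisfies
\[
\|G_j\|_1/n_j\ge n_jh_j,\qquad \|G_j\|_{\ell_2}\ge\|G_j\|_F/\sqrt{n_j}\ge\sqrt{n_j}\,h_j .
\]
We claim that
\begin{equation}\label{sep}
N\big(X(Z)-X(Z')\big)\ge\frac12\sum_j\alpha_j\sqrt{w_j}\,h_j=\frac\alpha{16}h(Z,Z').
\end{equation}
For $*=F$ this holds because there is only one nonzero term. For $*=1$ it holds because the $G_j^{[j]}$ have disjoint supports. For $*=\ell_2$, the range $\lambda_{\max}-\lambda_{\min}$ of $\sum_j\alpha_jG_j^{[j]}$ is the sum of the ranges of the $\alpha_jG_j$. Each of these is at least $\alpha_j\|G_j\|_{\ell_2}$, since $\tr G_j=0$. The spectral norm is at least half the range, which proves the claim.

Next we show that $\mathcal Z_j$ contains at least $3/4$ of all sign patterns. For uniformly random signs and a unit vector $a$, Hoeffding's inequality gives $\Prob(|a\tp Z_ja|>4\sqrt{n_j})\le2e^{-4n_j}$. By Lemma \ref{lem std}(i), the norm constraint fails with probability at most $2\cdot9^{n_j}e^{-4n_j}\le1/4$. Consequently, for any given position, at least $2/3$ of the elements of $\mathcal Z$ stay in $\mathcal Z$ when the sign in that position is reversed. These elements fall into pairs of neighbours.

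Let $\hat Z$ minimise $N(\hat S-I-sX(Z'))$ over $Z'\in\mathcal Z$, and draw the true $Z$ uniformly from $\mathcal Z$. By Pinsker's inequality, the laws of two neighbours are within $1/2$ in total variation. So within each pair, the two probabilities that $\hat Z$ has the wrong sign in the given position sum to at least $1/2$. Every position is thus wrong with probability at least $1/6$. Hence $\E h(\hat Z,Z)\ge1/6$, and $h(\hat Z,Z)\ge1/12$ with probability at least $1/11$. This last statement must also hold for some fixed $Z$.

On the event $h(\hat Z,Z)\ge1/12$, (\ref{sep}), the definition of $\hat Z$ and (\ref{lin}) give
\[
\frac\alpha{192}\le N\big(X(\hat Z)-X(Z)\big)\le2N\big(\hat S-I-sX(Z)\big)\le2N\big(\hat S-\Sigma(Z)^s\big)+2\alpha^2 .
\]
Therefore $\Ls_*(\hat S,\Sigma(Z)^s)\ge e^{-\alpha}(\alpha/384-\alpha^2)\ge\alpha/800$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm lower}}

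\begin{proof}
In both parts we draw, afresh for each $t$, independent random matrices $V_j\succeq0$ with $\E V_j=e^{\alpha_jZ_j}$. Given $V:=\bigotimes_jV_j$, we draw $g\sim N(0,V)$. Then $g$ has mean zero and covariance matrix $\Sigma=\Sigma(Z)$.

For part (i), let $\alpha:=10^{-3}\min\{1,\sqrt{\kappa d/T}\}$. If $w_j=0$, let $V_j=I$. Otherwise let $V_j$ be the average of the outer products of $\nu_j:=\lceil8d/w_j\rceil\le9d/w_j$ independent $N(0,e^{\alpha_jZ_j})$ vectors. Let $\chi$ be an independent Bernoulli variable with mean $p:=4/\kappa$, and set $y_t:=\chi g/\sqrt p$. This vector also has covariance matrix $\Sigma$.

To check the kurtosis, fix any $u\in\mathbb R^n$ and $j$ with $w_j>0$. Given the other factors, $u\tp Vu=\tr(GV_j)$ for some $G\succeq0$. With $S:=\E V_j$,
\[
\E[(\tr GV_j)^2\mid G]=(\tr GS)^2+\frac2{\nu_j}\tr(GSGS)\le\Big(1+\frac2{\nu_j}\Big)(\tr GS)^2 .
\]
So replacing $V_j$ by its mean costs a factor of at most $1+2/\nu_j$. We do this for each $j$ in turn. Since $\sum_j1/\nu_j\le1/8$,
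\[
\E(u\tp y_t)^4=\frac3p\E(u\tp Vu)^2\le\frac{3e^{1/4}}p(u\tp\Sigma u)^2\le\kappa(u\tp\Sigma u)^2 .
\]

Now let $Z,Z'$ be neighbours that differ in factor $j$. If $w_j=0$, their laws coincide. Otherwise put $H:=\alpha_jZ_j$ and $H':=\alpha_jZ_j'$. Both have spectral norm at most one, so the exponential series gives $\|e^{\pm H}-e^{\pm H'}\|_F\le e\|H-H'\|_F=e\sqrt8\,\alpha_j$. Bounding the divergence by its symmetrised version,
\[
\KL\big(N(0,e^H)\,\|\,N(0,e^{H'})\big)\le\frac12\tr\big[(e^{-H'}-e^{-H})(e^H-e^{H'})\big]\le30\alpha_j^2 .
\]
An observation depends on $Z_j$ only when $\chi=1$, and then only through $\nu_j$ such normal vectors. By the data processing inequality,
\[
\KL(\Prob_Z\|\Prob_{Z'})\le30Tp\nu_j\alpha_j^2\le\frac{17T\alpha^2}{\kappa d}\le\frac12 .
\]
Lemma \ref{lem assouad} gives part (i).

For part (ii), let $\alpha:=10^{-3}\min\{1,v\sqrt{\gamma/T}\}$. Now $Z_j^2=I$ and $\alpha_j\le\alpha/(8v)$. Let $\xi_j$ be independent signs with mean $\theta_j:=\tanh(\alpha_j)/\sqrt{\gamma/2}\le10^{-3}/\sqrt T$, and put
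\[
V_j:=\cosh(\alpha_j)\big(I+\sqrt{\gamma/2}\,\xi_jZ_j\big),\qquad y_t:=g .
\]
Then $V_j\succ0$, $\E V_j=e^{\alpha_jZ_j}$ and $\tr V=\tr\Sigma$. Since $\gamma\le1/v$,
\[
\|V\|_F^2=(\tr\Sigma)^2\frac{(1+\gamma/2)^v}n\le\frac2n(\tr\Sigma)^2,
\]
and by Jensen's inequality $\|\Sigma\|_F^2$ obeys the same bound. For symmetric $B$ with $\|B\|_{\ell_2}\le1$, conditioning on $V$ gives
\[
\var(y_t\tp B^{[j]}y_t)\le2\E\|V\|_F^2+\var[\tr(B^{[j]}V)]\le\Big(\frac4n+\frac\gamma2\Big)(\tr\Sigma)^2\le\gamma(\tr\Sigma)^2 .
\]
So Assumption \ref{as weak} holds. Reversing the sign of $Z_j$ has the same effect as reversing the mean of $\xi_j$. For neighbours, therefore,
\[
\KL(\Prob_Z\|\Prob_{Z'})\le T\theta_j\log\frac{1+\theta_j}{1-\theta_j}\le4T\theta_j^2\le\frac12 .
\]
Lemma \ref{lem assouad} and $v=\log_2n$ give part (ii).
\end{proof}

\section{Auxiliary Lemmas}\label{app B}

\begin{lemma}\label{lem var}
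Suppose Assumption \ref{as ind} holds, and let $M$ be the sample covariance matrix of $y_1,\dots,y_m$, with $m\ge2$. Then $\E M=\Sigma$, and the following hold.
\begin{enumerate}[(i)]
\item For symmetric $G$,
\[
\var[\tr(GM)]=\frac1{m^2}\sum_{t=1}^m\var(\dot y_t\tp G\dot y_t)+\frac{2\tr(G\Sigma G\Sigma)}{m(m-1)} .
\]
\item Under Assumption \ref{as kurt}, if $G=\bigotimes_jG_j$ with all $G_j\succeq0$, then $\var[\tr(GM)]\le(2\kappa/m)[\tr(G\Sigma)]^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M=m^{-1}\sum_t\dot y_t\dot y_t\tp-\{m(m-1)\}^{-1}\sum_{t\ne t'}\dot y_t\dot y_{t'}\tp$. The variables $\dot y_t\tp G\dot y_{t'}$, $t\le t'$, are uncorrelated, and those with $t<t'$ have mean zero and variance $\tr(G\Sigma G\Sigma)$. This gives (i).

If $G=uu\tp$ for a product vector $u$, part (i) bounds the variance by $\{(\kappa-1)/m+2/m\}(u\tp\Sigma u)^2$, and $\kappa\ge1$. A general $G$ in (ii) is a sum of such matrices, by the spectral decompositions of the $G_j$. Minkowski's inequality completes the proof.
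\end{proof}

\begin{lemma}\label{lem prod}
Let $S=\bigotimes_jS_j$ and $\hat S=\bigotimes_j\hat S_j$ be nonzero and conformable, with $1\times1$ factors allowed. Then
\begin{enumerate}[(i)]
\item $\Ls_*(\hat S,S)\le\exp\{\sum_j\Ls_*(\hat S_j,S_j)\}-1$;
\item $\sin^2(\hat S,S)\le\sum_j\Ls_F(\hat S_j,S_j)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three norms satisfy $\|B\otimes B'\|_*=\|B\|_*\|B'\|_*$. Expanding $\bigotimes_j\{S_j+(\hat S_j-S_j)\}$ gives $\Ls_*(\hat S,S)\le\prod_j\{1+\Ls_*(\hat S_j,S_j)\}-1$, and (i) follows. A similar step appears in \citet{LT}.

The trace inner product is also multiplicative, so $1-\sin^2(\hat S,S)=\prod_j\{1-\sin^2(\hat S_j,S_j)\}\ge1-\sum_j\sin^2(\hat S_j,S_j)$. Since $\sin(\hat S_j,S_j)\le\Ls_F(\hat S_j,S_j)$, (ii) follows.
\end{proof}

\begin{lemma}\label{lem l1}
For square $L$ and symmetric $H$, $\|LHL\tp\|_1\le\|H\|_F\|LL\tp\|_1$.
\end{lemma}

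\begin{proof}
Let $\Gamma$ be the symmetric matrix of signs of the entries of $LHL\tp$, and let $S:=LL\tp$. Then $\|LHL\tp\|_1=\tr(HL\tp\Gamma L)\le\|H\|_F\|L\tp\Gamma L\|_F$, and
\[
\|L\tp\Gamma L\|_F^2=\sum_{i,j,k,l}\Gamma_{ij}S_{jk}\Gamma_{kl}S_{li}\le\|S\|_1^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem std}
\begin{enumerate}[(i)]
\item There is a set of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|G\|_{\ell_2}\le2\max_a|a\tp Ga|$ for every symmetric $G$, the maximum being over this set.
\item For probability measures $\rho,\pi$ and an event $\mathcal E$, $\rho(\mathcal E)\log\{1/\pi(\mathcal E)\}\le\KL(\rho\|\pi)+\log2$.
\item Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^k$ and let $W\succ0$. Then $W^{1/2}\vartheta/\|W^{1/2}\vartheta\|_2$ has density $(\det W)^{-1/2}(x\tp W^{-1}x)^{-k/2}$ with respect to the uniform law, and
\[
\E(\vartheta\tp W\vartheta)^2=\frac{(\tr W)^2+2\tr(W^2)}{k(k+2)} .
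\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the standard bound for a $1/4$-net; see Sections 4.2 and 4.4 of \citet{Ver}. Part (ii) follows from the data processing inequality applied to the indicator of $\mathcal E$, because binary entropy is at most $\log2$. The density in (iii) is the angular central Gaussian density of \citet{Tyl}. For the moment, write a standard normal vector as $g=\|g\|_2\vartheta$ with independent factors, and divide $\E(g\tp Wg)^2$ by $\E\|g\|_2^4=k(k+2)$.
\end{proof}

\end{document}
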